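\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\M{{\mathbb M}}
\def\Sp{{\mathbb S}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\def\cK{{\mathcal K}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gr}{gr}

\begin{document}

\title{Strict positive definiteness of non-isotropic kernels on two-point homogeneous manifolds: The exceptional set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study positive definite kernels that are diagonal in an arbitrary orthonormal basis of Laplace eigenfunctions on a compact two-point homogeneous manifold of dimension at least two. We determine exactly which bounds on the number of omitted eigenfunctions confine the failure of strict positive definiteness to a set of given dimension. For dependences among a bounded number of nodes that sweep out an open set, we find the sharp constant and show that the nearly extremal kernels come from finite groups of isometries. On spheres we find the sharp constant for sets of every positive dimension.
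\end{abstract}

\section{Introduction}
Strictly positive definite kernels are those for which interpolation at scattered nodes is always possible. On a compact two-point homogeneous manifold of dimension $n\ge2$ the isotropic ones are known. Their expansion must contain infinitely many degrees, and on the sphere infinitely many of each parity \cite{CMS,BM}.

Less is known about kernels that are only diagonal in a basis of eigenfunctions, see \cite{Nar,BJ,GJ,GJ2}. For these it suffices to keep infinitely many complete eigenspaces, again of each parity on the sphere. Guella and J\"ager \cite{GJ}, whose work is the closest to ours, showed that the eigenspaces need not be complete. By their Corollary 4.4 one may omit $o(k^{(n-j)/2})$ of the standard spherical harmonics of degree $k$ on $\Sp^n$, provided that a list of harmonics depending on $j\ge1$ is kept. Their proof uses pointwise estimates for this particular basis.

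We ask what the number of omitted eigenfunctions implies by itself, for any basis and on all of these manifolds. It turns out to control the dimension of the \emph{exceptional set}, which consists of the nodes that take part in some linear dependence. Our results are the following. On the sphere, hypotheses on the number of omissions are required in both parities, and lower bounds hold in at least one.
\begin{itemize}
\item For $0\le s\le n$, omitting at most $r_k$ eigenfunctions of each degree $k$ forces the exceptional set to have dimension less than $s$ if and only if $\liminf r_k/k^{\min(s,n-1)}=0$ (Theorem \ref{thm:char}).
\item If dependences among at most $N$ nodes sweep out an open set, then asymptotically a proportion of at least $1/N$ of each eigenspace is omitted. If they sweep out a set of dimension $s$ in $\Sp^n$, $1\le s<n$, then asymptotically at least $k^s/(s!\,N)$ harmonics are omitted. Both constants are sharp (Corollary \ref{cor:open} and Theorem \ref{thm:sphere}).
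\item In the case of an open set, an asymptotic proportion below $4/(3N)$ forces the kernel to omit almost all eigenfunctions of one symmetry type of a finite group. This constant is sharp for even $N$ (Theorem \ref{thm:ext}).
\end{itemize}

The bound $1/N$ is an analogue, inside a single eigenspace, of the uncertainty principles for finite groups \cite{DS,Mes}. The uncertainty principles on manifolds in \cite{IMW} are of a different kind, as they concern $L^2$ concentration on sets of positive volume. Our dependences are given only on a small parameter set, and their nodes need not be related by isometries. We count leading Taylor terms, an idea that is classical for bounding eigenvalue multiplicities \cite{Cheng}.

Section 2 describes the exceptional set and Section 3 contains the counting argument. The sphere is treated in Section 4 and the extremal kernels in Section 5.

\subsection{Definitions and notation}
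Throughout, $\M$ is a compact connected two-point homogeneous manifold of real dimension $n\ge2$. It is a sphere or a projective space \cite{Wang}, and projective lines are regarded as spheres. We scale $\M$ to diameter $\pi$ and normalize its volume measure to mass one. The eigenspaces of the Laplace--Beltrami operator $\triangle$ are $H_k$, $k\ge0$, with eigenvalues $-\lambda_k$ and dimensions $m_k\asymp k^{n-1}$.

Let $G$ be the isometry group. On the sphere we put $Z=\{\pm\mathrm{id}\}$, and the \emph{degree classes} are the even and the odd nonnegative integers. Otherwise $Z=\{\mathrm{id}\}$, and all nonnegative integers form one degree class. Two points are \emph{separated} if they lie in different $Z$-orbits.

We use the following standard facts, see \cite{Besse,Hel} and, for the limit, \cite[Lemma 2.2]{BM}.
\begin{enumerate}
\item[(P1)] Every orthonormal basis $f_{1,k},\dots,f_{m_k,k}$ of $H_k$ satisfies
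\[\sum_{j}f_{j,k}(x)\overline{f_{j,k}(x')}=m_kR_k(x,x'),\]
where $R_k$ is a Jacobi polynomial in $\cos d(x,x')$ and $|R_k|\le R_k(x,x)=1$. For separated points, $R_k(x,x')\to0$ as $k\to\infty$.
\item[(P2)] $\M$ embeds equivariantly in a Euclidean space as a real algebraic set on which $H_0+\dots+H_k$ is the space of polynomials of degree at most $k$. Along a geodesic, each $f\in H_k$ is a trigonometric polynomial of degree at most $k$. Hence a nonzero $f\in H_k$ vanishes to order at most $2k$ at any point.
\item[(P3)] For a $2\pi$-periodic one-parameter group $\rho_\theta$ in $G$ there is $b>0$ such that $H_k$ is the sum of the spaces $H_{k,\nu}=\{f\in H_k: f\circ\rho_\theta=e^{\mathrm i\nu\theta}f\}$ over the integers $|\nu|\le bk$.
\item[(P4)] The Killing fields preserve $H_k$, span every tangent space, and have a basis with $2\pi$-periodic flows. For separated $x,x'$ there is a Killing field with $X(x')=0\ne X(x)$, because the stabilizer of $x'$ is transitive on the distance sphere through $x$, which has positive dimension.
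\item[(P5)] An isometry from a small ball of $\M$ into $\M$ extends to an element of $G$.
\end{enumerate}

For the examples we fix a group $\rho_\theta$ as in (P3) with $\rho_\theta\notin Z$ for $0<\theta<2\pi$. On the sphere we take the rotations of a coordinate plane. By the principal orbit theorem there is a dense open set $\M_0$ of points $x$ for which the $\rho_\theta x$, $0\le\theta<2\pi$, are pairwise separated.

By a \emph{kernel} we mean a continuous function
\begin{equation}\label{eq:K}
K(x,x')=\sum_{k=0}^\infty\sum_{j=1}^{m_k}d_{j,k}f_{j,k}(x)\overline{f_{j,k}(x')},\qquad d_{j,k}\ge0,
\end{equation}
for some choice of orthonormal bases of the $H_k$. As in \cite{GJ}, we write $A_k=\{j:d_{j,k}>0\}$ and $A_k^c=\{1,\dots,m_k\}\setminus A_k$. The space
\[V_k=\operatorname{span}\{f_{j,k}:j\in A_k\}\]
has codimension $|A_k^c|$ in $H_k$. Every sequence of subspaces $V_k\subset H_k$ comes from a kernel: choose adapted bases and $d_{j,k}=2^{-k}$ for $j\in A_k$.

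\begin{definition}
A finitely supported measure $\sum c_x\delta_x$ is \emph{null} if $\sum c_x\overline{c_{x'}}K(x,x')=0$. Its \emph{size} is the number of $Z$-orbits that meet its support. Let $B_N$ be the union of the supports of the null measures of size at most $N$. The \emph{exceptional set} of $K$ is $B=\bigcup_NB_N$.
\end{definition}

Thus $K$ is strictly positive definite if and only if $B$ is empty. In general, every null vector of every interpolation matrix is supported in $B$. In particular, $K$ is strictly positive definite on $\M\setminus B$.

\section{Characterizing the exceptional set}
Inserting \eqref{eq:K} shows that a measure is null if and only if it annihilates every $V_k$, as in \cite[Theorem 2.1]{GJ}. We will let such measures move.

\begin{definition}
An \emph{$s$-parameter family of size $N$} is an operator
\[Tf(t)=\sum_{i=1}^Nc_i(t)f(g_i(t)),\qquad t\in U,\]
where $U\subset\R^s$ is an open ball, $c_i:U\to\C\setminus\{0\}$ and $g_i:U\to\M$ are real analytic, the points $g_i(t)$ are pairwise separated, and $g_1$ is an immersion. We write $\rank_kT$ for the rank of $T$ on $H_k$.
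\end{definition}

By analyticity, replacing $U$ with any smaller ball does not change the null space of $T$ in $H_k$. We do this freely, and always assume that each $g_i$ has constant rank.

\begin{proposition}\label{prop:fam}
The set $B_N$ is semialgebraic. For $1\le s\le n$ the following are equivalent:
\begin{enumerate}
\item $\dim B_N\ge s$.
\item Some $s$-parameter family of size at most $N$ vanishes on $V_k$ for all $k$ in one degree class $\cC$.
\end{enumerate}
Such a family satisfies $\rank_kT\le|A_k^c|$ for $k\in\cC$.
\end{proposition}
\begin{proof}
For a degree class $\cC$ and $p\le N$, let $\Sigma_{\cC,p}$ consist of the tuples of pairwise separated points $x_1,\dots,x_p$ and nonzero numbers $c_1,\dots,c_p$ with
\begin{equation}\label{eq:rel}
\sum_{i=1}^pc_if(x_i)=0,\qquad f\in V_k,\ k\in\cC.
\end{equation}
By (P2) and Hilbert's basis theorem, finitely many of these equations suffice. So $\Sigma_{\cC,p}$ is semialgebraic.

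The set $B_N$ is the union of the projections of these sets to the coordinate $x_1$. This needs proof only on the sphere. There a measure acts on $H_k$ through the numbers $c_x+(-1)^kc_{-x}$, and if $c_x\ne0$ this number is nonzero for at least one parity. Conversely, \eqref{eq:rel} makes $\sum c_i(\delta_{x_i}\pm\delta_{-x_i})$ null, where the sign is $(-1)^k$ for $k\in\cC$.

Hence $B_N$ is semialgebraic and (2) implies (1). If (1) holds, one of the projections contains an $s$-dimensional semialgebraic analytic submanifold. Over it the projection has a semialgebraic section, which is analytic on a dense open subset \cite{BCR}. This section is the required family. The last assertion follows from $V_k\subset\ker T$.
\end{proof}

We put $\dim B=\max_N\dim B_N$, with $\dim\emptyset=-1$. For nonempty $B$ this is the Hausdorff dimension, and $\dim B\le0$ means that $B$ is at most countable.

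\section{The counting approach}
To bound the rank of a family from below we need two lemmas. Symbols of differential operators are formed by replacing $\partial$ with a variable $\eta$. We note that a real positive definite quadratic form in $n\ge2$ variables is coprime in $\C[\eta]$ to every nonzero real linear form. It is also coprime to every non-proportional positive definite form, since its linear factors, if there are any, are non-real and conjugate.

Let $\varphi_1,\dots,\varphi_p$ be analytic local diffeomorphisms from a neighbourhood of $0\in\R^n$ to $\M$. The \emph{leading term} $(\Phi_1,\dots,\Phi_p)$ of a nonzero $f\in H_k$ is the first nonzero homogeneous term in the Taylor series of the vector $(f\circ\varphi_1,\dots,f\circ\varphi_p)$. Let $q_i$ be the principal symbol at $0$ of $\triangle$ in the chart $\varphi_i$. The terms of lowest degree in the eigenvalue equation give $q_i(\partial)\Phi_i=0$.

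\begin{lemma}\label{lem:count}
Let $k\ge1$ and let $\cG\subset H_k$ be a subspace. For $i=1,\dots,p$, let $\psi_i$ be a nonzero homogeneous polynomial of degree at most $e$ that is coprime to $q_i$. If the leading term of every nonzero $f\in\cG$ satisfies $\psi_i(\partial)\Phi_i=0$ for all $i$, then
\[\dim\cG\le2pe\binom{2k+n-2}{n-2}.\]
\end{lemma}
\begin{proof}
Filter $\cG$ by the degree $j$ of the leading term, which is at most $2k$ by (P2). Each successive quotient embeds in the space of homogeneous vectors of degree $j$ with $q_i(\partial)\Phi_i=\psi_i(\partial)\Phi_i=0$. The space of possible $\Phi_i$ is dual to the part of degree $j$ of $\C[\eta]/(q_i,\psi_i)$. By coprimality this ring has Hilbert series
\[\frac{(1-z^2)(1-z^{\deg\psi_i})}{(1-z)^n}=\frac{(1+z)\sum_{l<\deg\psi_i}z^l}{(1-z)^{n-2}}.\]
Its coefficients up to degree $2k$ sum to at most $2e\binom{2k+n-2}{n-2}$.
\end{proof}

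The second lemma removes the nodes that move in fewer than $s$ directions.

\begin{lemma}\label{lem:E}
Given an $s$-parameter family of size at most $N$, there is on a smaller ball a differential operator $E$ with analytic coefficients such that:
\begin{enumerate}
\item its order is bounded in terms of $n$ and $N$;
\item its principal symbol at each point is a product of nonzero real linear forms;
\item $E(c_i\cdot h\circ g_i)=0$ for every smooth $h$ whenever $g_i$ has rank less than $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $E=1$ and treat these indices one at a time. Let the current operator have order $e$, and let $Y$ be a nowhere zero real analytic vector field with $dg_i(Y)=0$. In local coordinates on $\M$,
\[E(c_i\cdot h\circ g_i)=\sum_{|\mu|\le e}a_\mu\cdot(\partial^\mu h)\circ g_i,\]
with analytic $a_\mu$ independent of $h$. Applying $Y^l$ replaces $a_\mu$ by $Y^la_\mu$. The vectors $(Y^la_\mu)_\mu$, $0\le l\le\binom{e+n}{n}$, are linearly dependent over the field of quotients of analytic functions. On a smaller ball we thus obtain an operator $E'=Y^l+\sum_{j<l}b_jY^j$, with analytic $b_j$ and $l\le\binom{e+n}{n}$, that annihilates the display. Replace $E$ by $E'E$, which still annihilates the terms treated before.
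\end{proof}

\begin{theorem}\label{thm:rank}
There are constants $c>0$, depending only on $\M$, and $C$, depending only on $\M$ and $N$, such that every $s$-parameter family of size at most $N$ satisfies, for all $k\ge1$,
\begin{align}
\rank_kT&\ge m_k/N-Ck^{n-2}&&\text{if }s=n,\label{eq:a}\\
\rank_kT&\ge m_k/(2N)-Ck^{n-2}&&\text{if }s=n-1,\label{eq:b}\\
\rank_kT&\ge ck^s/N-Ck^{s-1}&&\text{if }1\le s\le n-1.\label{eq:c}
\end{align}
\end{theorem}
\begin{proof}
Number the maps so that $g_1,\dots,g_p$ are the immersions. Take $E$ from Lemma \ref{lem:E}, centre its ball at $0$, and let $\varepsilon$ be its principal symbol at $0$. Put $x_i=g_i(0)$.

\emph{The case $s=n$.} For a Killing field $X$, let $X_i$ be its pull-back by $g_i$, $i\le p$, and let $\alpha_i$ be the symbol of $X_i$ at $0$. By (P4), each equation $\alpha_i=\alpha_{i'}$ with $i\ne i'$ defines a proper subspace of the Killing fields. So we can choose $X$ such that the real linear forms $\alpha_i$ are distinct. The space
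\[\cG=\{f\in H_k:T(X^lf)=0,\ 0\le l<p\}\]
has codimension at most $N\rank_kT$. Its elements satisfy $E\sum_{i\le p}c_iX_i^l(f\circ g_i)=0$. In the charts $\varphi_i=g_i$, the terms of lowest degree give
\[\varepsilon(\partial)\sum_{i\le p}c_i(0)\,\alpha_i(\partial)^l\,\Phi_i=0,\qquad0\le l<p.\]
Combining these equations with the coefficients of the polynomial $\prod_{i'\ne i}(z-\alpha_{i'})$ in $z$, we find $\psi_i(\partial)\Phi_i=0$ for $\psi_i=\varepsilon\prod_{i'\ne i}(\alpha_i-\alpha_{i'})$. This is a product of boundedly many nonzero real linear forms. Lemma \ref{lem:count} gives $\dim\cG\le Ck^{n-2}$, which proves \eqref{eq:a}.

\emph{The case $s=n-1$.} Choose a Killing field $X$ such that the quadratic forms
\[(t,y)\mapsto|dg_i(0)t+yX(x_i)|^2,\qquad i\le p,\]
on $\R^{n-1}\times\R$ are positive definite and pairwise non-proportional. This is possible by (P4). Indeed, definiteness fails only on proper subspaces of the Killing fields. If two of the forms are proportional, the factor $a>0$ is determined by their restrictions to $y=0$, and $|X(x_i)|^2=a|X(x_{i'})|^2$ is a nontrivial quadratic condition on $X$.

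The maps $\varphi_i(t,y)=\exp(yX)g_i(t)$ are now charts. The $q_i$ are the duals of the forms above, so they are pairwise coprime. The space
\[\cG=\{f\in H_k:T(X^lf)=0,\ 0\le l<2p\}\]
has codimension at most $2N\rank_kT$. We have $(X^lf)(g_i(t))=\partial_y^l(f\circ\varphi_i)(t,0)$. For nonzero $f\in\cG$, the polynomial $\Psi=\varepsilon(\partial_t)\sum_{i\le p}c_i(0)\Phi_i$ therefore satisfies
\[\partial_y^l\Psi(t,0)=0\quad(0\le l<2p),\qquad q_1(\partial)\cdots q_p(\partial)\Psi=0.\]
The last operator has order $2p$ and a nonzero coefficient of $\partial_y^{2p}$. By induction all $y$-derivatives of $\Psi$ vanish on $y=0$, so $\Psi=0$. Applying $\prod_{i'\ne i}q_{i'}(\partial)$ gives $\psi_i(\partial)\Phi_i=0$ for $\psi_i=\varepsilon\prod_{i'\ne i}q_{i'}$. Lemma \ref{lem:count} proves \eqref{eq:b}, and with it \eqref{eq:c} for $s=n-1$.

\emph{The case $s<n-1$.} Put $u=n-1-s$. From a fixed basis of periodic Killing fields choose $Y_1,\dots,Y_u$ whose values at $x_1$ are independent modulo the range of $dg_1(0)$. Let $h_y=\exp(y_1Y_1)\cdots\exp(y_uY_u)$. Near the origin,
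\[\widetilde Tf(t,y)=T(f\circ h_y)(t)\]
is an $(n-1)$-parameter family of the same size. By (P3), $f\circ h_y=\sum_\nu e^{\mathrm i\nu\cdot y}f_\nu$, where $f_\nu\in H_k$ and $\nu$ runs over the integer points of $[-bk,bk]^u$. Hence $\rank_k\widetilde T\le(2bk+1)^u\rank_kT$, and \eqref{eq:c} follows from \eqref{eq:b}.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:char}
Let $(r_k)$ be a sequence of nonnegative integers, let $s\in\{0,\dots,n\}$, and put $\sigma=\min(s,n-1)$. The following are equivalent:
\begin{enumerate}
\item For every choice of bases, every kernel with $|A_k^c|\le r_k$ for all $k$ satisfies $\dim B<s$.
\item $\liminf_{k\in\cC}r_k/k^\sigma=0$ for every degree class $\cC$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (2). For $s\ge1$, statement (1) follows from Proposition \ref{prop:fam} and Theorem \ref{thm:rank}. For $s=0$ it is the known criterion from \cite{GJ}. We have $V_k=H_k$ for infinitely many $k\in\cC$, and inserting $f=R_k(\cdot,x_1)$ in \eqref{eq:rel} gives $c_1=0$ in the limit.

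Now assume that $r_k\ge\delta k^\sigma$ for some $\delta>0$ and all $k\ge k_0$ in a class $\cC$. We construct a kernel with $\dim B\ge s$, taking $V_k=H_k$ for $k\notin\cC$. For an even integer $N$ and $f\in H_k$ put
\[Tf=\sum_{j=0}^{N-1}(-1)^jf\circ\rho_{2\pi j/N}=N\sum_{\nu\equiv N/2\ (\mathrm{mod}\ N)}f_\nu,\]
where $f_\nu$ is the component of $f$ in $H_{k,\nu}$. By (P3) the last sum has at most $4bk/N$ terms, and none if $bk<N/2$. For $k\in\cC$ we define $V_k$ as follows.
\begin{itemize}
\item If $s\ge n-1$, let $V_k$ be the null space of $T$. Then $B\supset\M_0$. The elements of $H_{k,\nu}$ satisfy $Xf=\mathrm i\nu f$, where $X$ generates $\rho_\theta$. Lemma \ref{lem:count}, at a point where $X\ne0$, gives $\dim H_{k,\nu}\le2\binom{2k+n-2}{n-2}$. Hence $|A_k^c|\le C'k^{n-1}/N$.
\item If $1\le s\le n-2$, fix a semialgebraic submanifold $S\subset\M_0$ of dimension $s-1$ to which $X$ is nowhere tangent. Let $V_k$ consist of the $f$ with $f_\nu|_S=0$ for all $\nu\equiv N/2$. Then $B$ contains the $s$-dimensional set $\bigcup_\theta\rho_\theta S$. The polynomials of degree at most $k$ span a space of dimension $O(k^{s-1})$ on $S$, so $|A_k^c|\le C'k^s/N$.
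\item If $s=0$, fix $x_0\in\M_0$ and let $V_k=\{f:Tf(x_0)=0\}$. Then $x_0\in B$ and $|A_k^c|\le1$.
\end{itemize}
Here $C'$ is independent of $N$, and in each case $V_k=H_k$ for $bk<N/2$. For large $N$ we obtain $|A_k^c|\le r_k$ for all $k$, so (1) fails.
\end{proof}

For example, $o(k)$ omissions leave at most countably many exceptional nodes, and $o(m_k)$ omissions leave an exceptional set of codimension at least two. Once a positive proportion is omitted, the size of the null measures matters.

\begin{corollary}\label{cor:open}
If $B_N$ has an interior point, then $|A_k^c|\ge m_k/N-Ck^{n-2}$ for all $k\ge1$ in one degree class. For every $N$ there is a kernel for which $B_N$ has an interior point and $|A_k^c|=m_k/N+O(k^{n-2})$.
\end{corollary}
\begin{proof}
The bound follows from Proposition \ref{prop:fam} and \eqref{eq:a}. For the example, consider the $N$ isotypic projections of the group generated by $\rho_{2\pi/N}$. On a small ball in $\M_0$ each is an $n$-parameter family of size $N$. Their ranks satisfy \eqref{eq:a} and add up to $m_k$, so each rank is $m_k/N+O(k^{n-2})$. Let $V_k$ be the null space of one of them.
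\end{proof}

\section{The counting approach for the sphere}
The examples in the proof of Theorem \ref{thm:char} show that the main term of \eqref{eq:c} has the right order in both $k$ and $N$. We do not determine its best constant on the projective spaces. On the sphere we can, because the error term in \eqref{eq:b} does not depend on the family.

\begin{theorem}\label{thm:sphere}
Let $\M=\Sp^n$ and $1\le s\le n-1$. If $\dim B_N\ge s$, then for all $k\ge1$ of one parity
\[|A_k^c|\ge\frac{k^s}{s!\,N}-Ck^{s-1},\]
where $C$ depends only on $s$ and $N$. For every $N$ there is a kernel for which $B_N$ contains a great sphere $\Sp^s$ and $|A_k^c|\le k^s/(s!\,N)+O(k^{s-1})$ for all $k\ge1$.
\end{theorem}
\begin{proof}
Let $T$ be the family from Proposition \ref{prop:fam}, with $0\in U$. A generic orthogonal projection $\Theta$ of $\R^{n+1}$ onto a subspace of dimension $s+2$ is injective on $\R g_1(0)+dg_1(0)\R^s$ and on each plane spanned by two of the $g_i(0)$. If $h$ is a homogeneous harmonic polynomial of degree $k$ on this subspace, then $h\circ\Theta\in H_k$, and near $0$
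\[T(h\circ\Theta)=\sum_ic_i\,|\Theta g_i|^k\,h\!\left(\frac{\Theta g_i}{|\Theta g_i|}\right).\]
For each $k$, the right side is an $s$-parameter family of size at most $N$ on $\Sp^{s+1}$. The space of such $h$ has dimension $\binom{k+s}{s}+\binom{k+s-1}{s}\ge2k^s/s!$. So \eqref{eq:b}, applied on $\Sp^{s+1}$, gives the lower bound.

For the example, let $\R^{s+1}$ contain the plane rotated by $\rho_\theta$, with complex coordinate $z$ in this plane and remaining coordinates $y\in\R^{s-1}$. Consider the group generated by $\rho_{2\pi/N}$ if $s\ge2$, and by $\rho_{\pi/N}$ if $s=1$. In both cases its orbits in $\Sp^s$ meet at most $N$ antipodal pairs. Let $V_k$ consist of the $f\in H_k$ whose average over the group vanishes on $\Sp^s$. Then $\Sp^s\subset B_N$, and $|A_k^c|$ is at most the number of invariant monomials $z^a\bar z^{a'}y^\mu$ of degree $k$.

For $s=1$ invariance means $a\equiv a'$ modulo $2N$, which leaves at most $k/N+1$ monomials. For $s\ge2$ it means $a\equiv a'$ modulo $N$. Fix $a'$ and all but one entry of $\mu$, for which there are $O(k^{s-1})$ choices. Then $a$ runs through an interval. So the number of invariant monomials is $\binom{k+s}{s}/N+O(k^{s-1})$.
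\end{proof}

If the kernel has a continuous symmetry, a bound for $\dim B$ can force $B$ to be empty.

\begin{corollary}
Let $K$ be a kernel on $\Sp^n$ that is invariant under a compact group of isometries, and let $1\le s\le n-1$. If $\liminf|A_k^c|/k^s=0$ along both the even and the odd degrees, then $B$ contains no point whose orbit has dimension at least $s$.
\end{corollary}
\begin{proof}
Each $B_N$ is a union of orbits, and $\dim B_N<s$ by Theorem \ref{thm:sphere}.
\end{proof}

For instance, let $n\ge3$ be odd and let $K$ be invariant under $x\mapsto e^{\mathrm i\theta}x$ in $\C^{(n+1)/2}$. Then $|A_k^c|=o(k)$ implies strict positive definiteness, and no prescribed harmonics have to be kept. The rate cannot be relaxed to $\delta k$ for any $\delta>0$. Indeed, the example of Theorem \ref{thm:sphere} with $s=1$ is invariant when its great circle is an orbit.

\section{Extremal kernels}
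We return to a general $\M$ and describe the kernels that come close to the bound of Corollary \ref{cor:open}. Principal symbols do not distinguish isometries from conformal maps, so we now include the eigenvalue in the symbol.

Let $U$ be a small coordinate ball in $\M$ and let $\cK$ be the field of quotients of complex-valued real analytic functions on $U$. Let $\cD$ be the ring of differential operators with coefficients in $\cK[\kappa]$. When we work in degree $k$, the central variable $\kappa$ acts as $\sqrt{\lambda_k}$. We filter $\cD$ by the total order in $\partial$ and $\kappa$, so that symbols lie in $\gr\cD=\cK[\eta,\kappa]$.

The operator $L=\triangle+\kappa^2$ annihilates $H_k$. Its symbol $\ell=q(\eta)+\kappa^2$ is a quadratic form of rank $n+1\ge3$, hence irreducible. We call $P\in\cD$ \emph{regular} if $\ell$ does not divide its symbol.

We use one standard fact about a finitely generated module $\mathcal M$ over a filtered ring whose graded ring is commutative and Noetherian \cite[Appendix D]{HTT}. The radical of the annihilator of $\gr\mathcal M$ does not depend on the good filtration, and it is contained in the corresponding radical of every submodule.

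\begin{lemma}\label{lem:elim}
Consider a square system $\sum_iD_{li}F_i=0$, where $D_{li}\in\cD$ has order at most $e_l$. Assume that $\ell$ does not divide the determinant of the matrix of the symbols of order $e_l$. Then for any $Q_i\in\cD$ there is a regular $P$ such that $P\sum_iQ_iF_i=0$ for all solutions and all values of $\kappa$.
\end{lemma}
\begin{proof}
Let $\mathcal M$ be the free left $\cD$-module on the $F_i$ modulo the equations. The determinant annihilates $\gr\mathcal M$. The element $\sum Q_iF_i$ generates a submodule $\cD/\mathcal J$, where $\mathcal J$ is its annihilator. By the fact above, a power of the determinant lies in $\gr\mathcal J$. This power is homogeneous, so it is the symbol of some $P\in\mathcal J$.
\end{proof}

\begin{lemma}\label{lem:reg}
If $P$ is regular, then $\dim\{f\in H_k:Pf=0\}=O(k^{n-2})$.
\end{lemma}
\begin{proof}
The symbols of $L$ and $P$ are coprime polynomials in $n+1$ variables. So the operators of order at most $j$ span a $\cK$-space of dimension $O(j^{n-1})$ modulo $\cD L+\cD P$. There are $\binom{j+n}{n}$ monomials of degree at most $j$ in $\kappa,\partial_1,\dots,\partial_{n-1}$. Hence $\cD L+\cD P$ contains a nonzero operator that does not involve $\partial_n$.

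For all but finitely many $k$, this operator stays nonzero when $\kappa=\sqrt{\lambda_k}$. At a generic point its ordinary principal symbol is then nonzero and free of $\eta_n$. It is coprime to $q$, since every nonconstant factor of $q$ involves $\eta_n$. Lemma \ref{lem:count} with $p=1$ completes the proof.
\end{proof}

For a finite group $\Gamma\subset G$ and a homomorphism $\chi:\Gamma\to\C\setminus\{0\}$, the orthogonal projection onto the functions of symmetry type $\chi$ is
\[\Pi_\chi f=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\chi(\gamma)\,f\circ\gamma.\]

\begin{theorem}\label{thm:ext}
Suppose that $B_N$ has an interior point and that for every degree class $\cC$
\begin{equation}\label{eq:hyp}
\liminf_{k\in\cC}\frac{|A_k^c|}{m_k}<\frac4{3N}.
\end{equation}
Then there are a finite group $\Gamma$ with $Z\subset\Gamma\subset G$ and $[\Gamma:Z]\le N$, and a homomorphism $\chi$, such that
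\[\dim\Pi_\chi V_k=O(k^{n-2}).\]
If $N=1$, or if the lower limits are also less than $1/(N-1)$, then $[\Gamma:Z]=N$ and $\Pi_\chi V_k=0$ for all $k$. For even $N$, the strict inequality in \eqref{eq:hyp} cannot be replaced by $\le$.
\end{theorem}
\begin{proof}
Take an $n$-parameter family $T$ and a class $\cC$ from Proposition \ref{prop:fam}. In the first three steps $k\in\cC$. We identify $U$ with $g_1(U)$ and write $F_i=f\circ g_i$. Let $I$ be the set of indices for which $g_i$ is a local isometry. Then $1\in I$, and $g_i\in G$ for $i\in I$ by (P5).

Call $i,i'\in I$ equivalent if $c_i/c_{i'}$ is constant, and call the equivalence classes \emph{blocks}. Dividing $T$ by one of its coefficients, we may assume that the coefficients in a largest block are constant. Put $T_0f=\sum_{i\in I}c_iF_i$.

\emph{Step 1: Removing the other nodes.} For $i\notin I$, a regular operator independent of $f$ and $k$ annihilates $F_i$. If $g_i$ is an immersion we take $g_i^*\triangle+\kappa^2$, and otherwise a vector field tangent to its fibres. Apply Lemma \ref{lem:elim} to this diagonal system, first with $Q_i=c_i$ and then with $Q_i=L\circ c_i$. Since $T$ vanishes on $V_k$ and $LF_i=0$ for $i\in I$, we obtain regular $P,P'$ with
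\begin{equation}\label{eq:two}
P\sum_{i\in I}c_iF_i=0,\qquad P'\sum_{i\in I}\bigl(2\nabla c_i\cdot\nabla F_i+(\triangle c_i)F_i\bigr)=0,\qquad f\in V_k.
\end{equation}
If $I$ contains all indices, we take $P=P'=1$.

\emph{Step 2: There is only one block.} Suppose there are at least two, so that $N\ge2$. Let $\beta_i$ be the symbol of $2c_i^{-1}\nabla c_i\cdot\nabla$. Then $\beta_i=\beta_{i'}$ exactly when $i$ and $i'$ are equivalent. As in the proof of \eqref{eq:a}, choose a Killing field $X$ whose pull-backs $X_i$, $i\in I$, have distinct symbols $\alpha_i$.

Consider the product of $\kappa$, the symbols of $P$ and $P'$, and all nonzero differences $\alpha_i-\alpha_{i'}$ and $\beta_i-\beta_{i'}$. It is not divisible by $\ell$. This remains true at a generic $t_0\in U$, where all coefficients are analytic and $\ell$ is still irreducible. So there is a point $\omega=(t_0,\eta_0,\kappa_0)\in U\times\C^{n+1}$ at which $\ell$ vanishes and the product does not.

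For each nonempty $J\subset I$, Lagrange interpolation gives a homogeneous polynomial $u_J\in\C[z,\kappa]$ with $u_J(\alpha_i(\omega),\kappa_0)=1_J(i)$ for $i\in I$. Suppose that $f\in H_k$ satisfies
\begin{equation}\label{eq:uJ}
u_J(X,\sqrt{\lambda_k})f\in V_k.
\end{equation}
Then both equations \eqref{eq:two} hold with $u_J(X_i,\kappa)F_i$ in place of $F_i$. At $\omega$, their rows of symbols are nonzero multiples of $(c_i1_J(i))_i$ and $(c_i\beta_i1_J(i))_i$. We form a square system as follows.
\begin{itemize}
\item Suppose the largest block has at least $|I|/2$ elements. The second equation involves only the indices $i$ outside this block, and $\beta_i(\omega)\ne0$ for them. We use it with $J=\{i\}$ for each such $i$.
\item Otherwise, list $I$ block by block and pair position $l$ with position $l+\lceil|I|/2\rceil$. Paired indices are inequivalent. We use both equations for each pair $J$, and the first equation for the remaining singleton if $|I|$ is odd.
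\end{itemize}
In both cases at most $\lceil N/2\rceil$ sets $J$ occur. The symbol matrix at $\omega$ is a direct sum of invertible matrices of size one or two, so $\ell$ does not divide its determinant. By Lemma \ref{lem:elim}, a fixed regular operator annihilates one fixed $F_i\in H_k$ for every $f$ that satisfies these conditions \eqref{eq:uJ}. By Lemma \ref{lem:reg}, such $f$ form a space of dimension $O(k^{n-2})$. Thus
\[m_k\le\lceil N/2\rceil\,|A_k^c|+O(k^{n-2}).\]
Since $\lceil N/2\rceil\le3N/4$, this contradicts \eqref{eq:hyp}.

So $T_0$ has constant coefficients and maps $H_k$ to itself. By \eqref{eq:two} and Lemma \ref{lem:reg}, $\dim T_0V_k=O(k^{n-2})$. With $p=|I|\le N$ it follows that
\begin{equation}\label{eq:w}
w:=\liminf_{k\in\cC}\frac{\rank_kT_0}{m_k}\le\liminf_{k\in\cC}\frac{|A_k^c|}{m_k}<\frac4{3p}.
\end{equation}

\emph{Step 3: The isometries form a group.} We use a fourth moment argument, in the spirit of Fournier's treatment of near equality in Young's inequality \cite{Fou}. Put $\Lambda_\gamma f=f\circ\gamma^{-1}$. On linear combinations of these operators define
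\[\langle Q,Q'\rangle=\lim_{k\in\cC}m_k^{-1}\tr(QQ'^*|_{H_k}).\]
For $\gamma\notin Z$ the points $x$ and $\gamma^{-1}x$ are separated for almost every $x$. By (P1) and dominated convergence,
\[m_k^{-1}\tr(\Lambda_\gamma|_{H_k})=\int_\M R_k(\gamma^{-1}x,x)\,dx\to0.\]
Elements of $Z$ act by fixed signs. Choosing representatives, we obtain an orthonormal basis $\Lambda_\gamma$, $\gamma\in G/Z$. After scaling, $T_0=\sum_{\gamma\in S}a_\gamma\Lambda_\gamma$, where $S\subset G/Z$ has $p$ elements and contains the identity, all $a_\gamma\ne0$, and $\sum|a_\gamma|^2=1$. We put $a_\gamma=0$ outside $S$.

On $H_k$ we have $(\tr T_0T_0^*)^2\le\rank_kT_0\cdot\tr\bigl((T_0T_0^*)^2\bigr)$. In the limit this gives $w>0$ and
\begin{equation}\label{eq:CS}
\frac1w\le\|T_0T_0^*\|^2=\sum_{\gamma\in G/Z}|\langle T_0,\Lambda_\gamma T_0\rangle|^2.
\end{equation}
Let $\Gamma\supset Z$ be the group of all $\gamma\in G$ for which $\Lambda_\gamma T_0$ is a multiple $\chi(\gamma)T_0$ of $T_0$. It preserves $S$ under left multiplication. So $S$ is a union of $l\ge1$ cosets of $\Gamma/Z$, and $[\Gamma:Z]=p/l$.

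We claim that $|S\cap\gamma S|<p/2$ for $\gamma\notin\Gamma$. Let $W_k$ be the orthogonal projection of $H_k$ onto $(\ker T_0)^\perp$. On the span of the basis elements indexed by $\Omega=S\cup\gamma S$, consider the nonnegative Hermitian forms $Q\mapsto m_k^{-1}\tr(QW_kQ^*)$. Their traces are $|\Omega|\rank_kT_0/m_k$, so a subsequence converges to a nonnegative form with trace $|\Omega|w$. Since $T_0W_k=T_0$, this form equals $\|Q\|^2$ on the two-dimensional space spanned by $T_0$ and $\Lambda_\gamma T_0$. Hence $|\Omega|w\ge2$. By \eqref{eq:w}, $|\Omega|>3p/2$, which proves the claim.

Put $v(\gamma)=\sum_{\gamma'}|a_{\gamma'}|^2|a_{\gamma\gamma'}|^2$. These numbers sum to $1$ over $G/Z$. Their sum over $\Gamma/Z$ is the sum of the squares of the masses that $|a|^2$ gives to the $l$ cosets, so it is at least $1/l$. By Cauchy--Schwarz, $|\langle T_0,\Lambda_\gamma T_0\rangle|^2\le|S\cap\gamma S|\,v(\gamma)$. We use this outside $\Gamma/Z$; each term of \eqref{eq:CS} inside $\Gamma/Z$ equals $1$. Then
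\[\frac{3p}4<\frac1w\le\frac pl+\frac p2\Bigl(1-\frac1l\Bigr).\]
This forces $l=1$, so $S=\Gamma/Z$. Now $T_0=\Pi_\chi T_0$, and $\Pi_\chi\Lambda_\gamma=\chi(\gamma)\Pi_\chi$ for $\gamma\in\Gamma$. Thus $T_0$ is a nonzero multiple of $\Pi_\chi$. On the sphere, $\chi(-\mathrm{id})=(-1)^k$ for $k\in\cC$, so $\Pi_\chi$ vanishes in the degrees of the other parity. This proves the first assertion.

Taking the trace of $\Pi_\chi$ gives $w=1/p$. Under the additional hypothesis, \eqref{eq:w} therefore yields $p=N$. Then $T=T_0$, and $\Pi_\chi V_k=0$ by analyticity.

\emph{Step 4: Sharpness.} For even $N$, let $\Gamma_0$ be the subgroup of order $3N/2$ of the circle $\rho_\theta$, and let $\chi_1,\chi_2$ be its two characters of order three. Let $V_k$ be the null space of $Q=\Pi_{\chi_1}+\Pi_{\chi_2}$. Then $|A_k^c|/m_k\to4/(3N)$. The operator $\Pi_{\chi_1}-\Pi_{\chi_2}$ vanishes on $V_k$ and has exactly $N$ nonzero terms, so $\M_0\subset B_N$.

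Suppose that $\Gamma$ and $\chi$ were as in the first assertion, and work in the degree class on which $\Pi_\chi\ne0$. The contraction $\Pi_\chi(1-Q)$ has rank $o(m_k)$ on $H_k$, so it has norm zero for the inner product of Step 3. Hence $\Pi_\chi=\Pi_\chi Q$. Comparing the coefficients indexed by $\Gamma_0$ gives $\Pi_{\chi'}=\Pi_{\chi'}Q$, where $\chi'$ is the restriction of $\chi$ to $\Gamma\cap\Gamma_0$. So every extension of $\chi'$ to $\Gamma_0$ is $\chi_1$ or $\chi_2$. The extensions form a coset of a group of order $[\Gamma_0:\Gamma\cap\Gamma_0]$, which exceeds one because $|\Gamma\cap\Gamma_0|\le N$. Then $\chi_1/\chi_2$ would have order two, whereas it has order three.
\end{proof}

\end{document}
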